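\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tsig}{\tilde{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{The Memory Needed for Order-Optimal Latency in Finite-Horizon Quickest Detection of a Mean Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory that a change detector needs in order to have small latency over a horizon $T$ is studied. The observations are independent and $\sigma^2$-sub-Gaussian, with $\sigma$ known. Their mean is an unknown point of a known bounded interval, and it shifts by an unknown amount $\Delta\le\sigma$ after a sufficiently long pre-change window. The false alarm and latency levels are at most $1/4$ and at least inverse polynomial in $T$. Memory is the number of bits carried between observations, not counting the time index.

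Existing detectors with latency $\mathcal{O}(\sigma^2\Delta^{-2}\log T)$ for all $\Delta$ keep on the order of $\log T$ partial sums or more. It is shown that one sum and a small correction suffice, for a total of $(1+\eps)\log_2T$ bits. For $\Delta\ge\sigma T^{-1/2+\eps}$, the resulting latency is asymptotically within a factor $1+\eps$ of the best achievable with unlimited memory. If the latency level is at most $(\log T)^{-3}$, every detector with order-optimal latency for all $\Delta$ is shown to need $(1-o(1))\log_2T$ bits. If the latency level is fixed, the sharp constant for order-optimal latency is $1/2$ instead of $1$, and it is approached by a detector that never estimates the pre-change mean.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quickest change detection (QCD) concerns an agent who watches a stream of observations and must raise an alarm soon after their distribution changes, but rarely before. Overviews are given by \citet{tnb} and \citet{xie}. When both distributions are known, the CuSum test \citep{page} summarizes the entire past in one number. This economy is lost when the distributions are unknown, and the present paper asks how much of it can be recovered.

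We use the finite-horizon formulation of \citet{hv}. The probability of a false alarm within the horizon $T$ must be at most $\dF$. Performance is measured by the \emph{latency}, a deadline for detection that is missed with probability at most $\dD$ at every change-point. For $\sigma^2$-sub-Gaussian observations with unknown means that differ by $\Delta$, Huang and Veeravalli show that a generalized likelihood ratio (GLR) test has the order-optimal latency $\mathcal{O}(\sigma^2\Delta^{-2}\log T)$. They consider fixed levels, and also levels that decay polynomially in $T$, which arise in piecewise stationary bandits \citep{besson}. Their GLR statistic has no recursive form, and their experiments truncate it to the most recent 700 time-steps. Such a truncation gives up the guarantee for small $\Delta$.

Several methods keep the guarantee at a lower cost. Geometrically spaced windows appear in \citet{lai} and \citet{yu}. \citet{bifet} and \citet{moen} maintain geometric grids with $\mathcal{O}(\log T)$ stored sums. \citet{romano} compute the exact Gaussian GLR statistic from $\mathcal{O}(\log T)$ stored sums on average. At $\Theta(\log T)$ bits per sum, these methods use $\Theta(\log^2T)$ bits, which is also the cost of approximate sliding-window counting on worst-case streams \citep{datar}. \citet{chen} keep a fixed number of statistics, given the pre-change mean and a lower bound on the change. We know of no detector that is order-optimal for all $\Delta$ with $\mathcal{O}(\log T)$ bits. In the other direction, results on the coin problem \citep{bgw,bgz} show that $\Omega(\log T)$ bits are needed to detect a bias close to $T^{-1/2}$ from $T$ samples. See \citet{berg} for a survey of inference with limited memory.

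In this work, we show that the memory needed for order-optimal latency at all $\Delta\le\sigma$ is $\Theta(\log T)$ bits, and we find the leading constant in both regimes of \citet{hv}. We assume that the pre-change mean lies in a known bounded interval, and we do not charge for the time index. The results are as follows.
\begin{enumerate}
\item The running sum and $\eps\log_2(T/\dF)+\mathcal{O}_\eps(1)$ further bits suffice (Theorem~\ref{thm:rm}). For fixed $\Delta$, fixed levels and a long pre-change window, the latency bound is asymptotically $2(1+\eps)\sigma^2\Delta^{-2}\log T$. The corresponding constant in \citet[Theorem 3]{hv} is $30$, and no detector can do better than $2$.
\item If $\dD\le(\log T)^{-3}$, no order-optimal detector can use asymptotically fewer than the $\log_2T$ bits that the running sum occupies (Theorem~\ref{thm:lower}).
\item If $\dD$ is fixed, $(\frac12+\eps)\log_2T$ bits suffice for order-optimal latency, and the constant $\frac12$ is sharp (Theorems~\ref{thm:lower} and~\ref{thm:fp}).
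\end{enumerate}
A decaying latency level thus leaves the order of the latency unchanged, but it doubles the memory. First-order optimal delays with unknown distributions and unrestricted memory are studied by \citet{saha}. Our contribution concerns the memory, and we do not claim the constant $2$ as new.

Section~\ref{sec:form} defines latency and memory, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:det} presents the two detectors and combines the bounds. Section~\ref{sec:conc} lists what remains open. The proofs of the theorems are in the appendices.

\section{Problem Formulation}\label{sec:form}

Ranges of integers are written $[k,n]$, with $[n]=[1,n]$, and $\log$ is the natural logarithm. The agent observes
\begin{equation}\label{eq:model}
X_n=\begin{cases}\mu_0+\eta_n,& n<\nu,\\ \mu_1+\eta_n,& n\ge\nu,\end{cases}
\end{equation}
where the $\eta_n$ are independent and satisfy $\E e^{\lambda\eta_n}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. They need not be identically distributed. The agent knows $\sigma$ and a closed interval $I$ of length $R<\infty$ that contains $\mu_0$. The case $R=0$ is that of a known pre-change mean. The change-point $\nu$ and the change-gap $\Delta=|\mu_1-\mu_0|$ are unknown, except that $\nu>m$, where $m$ is the length of the pre-change window. We write $\Pr_\nu$ for the law of \eqref{eq:model} and $\Pr_\infty$ for the law without a change.

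Throughout, $T\ge4$ and $\dF,\dD\in(0,1/4]$. A detector with stopping time $\tau$ is \emph{valid} if $\Pr_\infty(\tau\le T)\le\dF$ for all $\mu_0\in I$ and all noise distributions. Following \citet{hv}, its latency at gap $\Delta$ is
\begin{equation}\label{eq:latency}
\ell(\Delta)\coloneqq\min\bigl\{d\in[T]:\ \Pr_\nu(\tau\ge\nu+d)\le\dD\ \ \forall\,\nu\in[m+1,T-d]\bigr\}.
\end{equation}
The inequality is required for all $\mu_0\in I$, both $\mu_1=\mu_0\pm\Delta$, and all noise distributions. Note that $\ell(\Delta)\le T$ always holds.

Memory is measured in the time-varying finite-state model of \citet{cover}. After $n$ observations, a detector that has not stopped is in a state $M_n$ belonging to a finite set $\cM_n$. The initial state $M_0$ may be random, but it is independent of the data. At time $n$, the detector either stops or computes $M_n$, as a function of $n$, $M_{n-1}$, $X_n$ and fresh independent randomness. Its \emph{memory} is
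\begin{equation}
b(T)\coloneqq\max_{0\le n\le T}\log_2|\cM_n|.
\end{equation}
Randomness that is used more than once must be stored in the state. The time index, which any test with a time-varying threshold consults, is free. Storing it would add $\lceil\log_2T\rceil$ bits to our upper bounds. Scratch space used within one update is not counted.

\section{Universal Lower Bound on Memory}\label{sec:lower}

The following bound applies even to detectors that know $T$ and $m$ and are only required to work for Gaussian noise. Order-optimal latency corresponds to $\Lambda=\mathcal{O}(\log T)$.

\begin{theorem}[Lower Bound on Memory]\label{thm:lower}
Let $m\le T/2$ and $1\le\Lambda\le T/4$. Suppose that a valid detector satisfies $\ell(\Delta)\le\Lambda\sigma^2/\Delta^2$ for all $0<\Delta\le\sigma$. Then
\begin{equation}\label{eq:lb1}
b(T)\ge\tfrac12\log_2T-\tfrac32\log_2\Lambda-20.
\end{equation}
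If, in addition, $R>0$ and $\dD\le10^{-5}/(\Lambda^{3/2}\log T)$, then
\begin{equation}\label{eq:lb2}
b(T)\ge\log_2T-2\log_2\Lambda+\log_2\min\{R/\sigma,1\}-20.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Inequality \eqref{eq:lb1} is a Gaussian counterpart of the coin problem bounds cited above, and it uses only the smallest detectable gap. The main statement is \eqref{eq:lb2}, which uses all gaps at once.

The idea is as follows. A large change must be detected from few samples, and few samples cannot separate nearby post-change means. Hence a net of only $\mathcal{O}(\sqrt\Lambda\log T)$ post-change means represents all of them. When $\dD$ is small, a union bound over this net shows that a typical state determines $\mu_0$ to within about $T^{-1/2}$. Each of about $\sqrt T$ pre-change means then needs about $\sqrt T$ states of its own.

\section{Candidate Change Detectors}\label{sec:det}

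Neither of the following detectors uses $T$, $m$ or $\Delta$. In their descriptions and in the appendices, we divide the observations by $\sigma$, so that $\sigma=1$.

Both detectors first discretize the data. Given an integer $K\ge1$, round $X_n$ at random to one of the two neighboring points of $K^{-1}\mathbb{Z}$, so that the result $Y_n$ satisfies $\E[Y_n\mid X_n]=X_n$. By Hoeffding's lemma, applied conditionally on $X_n$, the variables $Y_n-\E X_n$ are independent and sub-Gaussian with parameter
\begin{equation}
\tsig^2\coloneqq1+\frac1{4K^2}\le\frac54.
\end{equation}
We write
\begin{equation}\label{eq:gamma}
S_n\coloneqq\sum_{i=1}^nY_i,\qquad\hmu_n\coloneqq\frac{S_n}n,\qquad\gamma_n\coloneqq3\log\frac{3n}{\dF},
\end{equation}
and note that $\gamma_n\ge\log_2n$ and $e^{-\gamma_n}\le\dF/(27n^3)$.

\subsection{Arbitrary Latency Level}\label{sec:rm}

The Gaussian GLR statistic can be rewritten as
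\[
\max_{t<n}\ \frac{(\hmu_t-\hmu_n)^2}{2(1/t-1/n)}.
\]
It compares the current sample mean with earlier sample means. We keep a few earlier means at each scale of $1/t-1/n$, rounded to a precision suited to that scale. Almost all of them turn out to \emph{equal} the current sample mean rounded in the same way, so only the exceptions take up space.

Fix integers $K\ge6$ and $r\ge2$, and set $Q\coloneqq12K4^r$. For each scale $i\ge1$, define checkpoints and a rounding map by
\begin{equation}
t_{i,k}\coloneqq\lceil4^i/k\rceil\quad(k\in[2^i]),\qquad q_i(x)\coloneqq\lfloor2^ix/Q+1/2\rfloor.
\end{equation}
The checkpoints of scale $i$ decrease strictly in $k$, from $4^i$ to $2^i$, because $4^i/(k-1)-4^i/k\ge1$ for $2\le k\le2^i$. Also, $t_{i,k}\le n$ if and only if $k\ge4^i/n$. At time $n$ we retain the last $K$ checkpoints of every scale in progress,
\begin{equation}
\cA_n\coloneqq\bigl\{(i,k):\ 2^i\le n<4^i,\ k\in[2^i],\ 4^i/n\le k<4^i/n+K\bigr\},
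\end{equation}
and represent them by the integer \emph{offsets}
\begin{equation}
c_{i,k}(n)\coloneqq q_i(\hmu_{t_{i,k}})-q_i(\hmu_n).
\end{equation}
The next lemma, proved in Appendix~\ref{app:sparse}, shows that the offsets are sparse when $r$ is large.

\begin{lemma}\label{lem:sparse}
Let $B_n\coloneqq K(1+2\gamma_n/r)$. For every $n$,
\[
\Pr_\infty\Bigl(\sum_{(i,k)\in\cA_n}|c_{i,k}(n)|>B_n\Bigr)\le e^{-\gamma_n}.
\]
\end{lemma}

The lemma rests on a property of binary rounding. A number that is close to a rounding boundary at one scale is close to the center of a cell at the next several scales. Thus no value of $\hmu_n$ is near a boundary at many scales.

The \emph{Rounded-Mean GLR (RM-GLR) test} has state $M_n=\bigl(S_n,(c_{i,k}(n))_{(i,k)\in\cA_n}\bigr)$. It stops at the first $n$ at which one of the following holds.
\begin{enumerate}
\item[(A1)] For some $i,j,k$ with $n=t_{i,j}$ and $j<k\le\min\{j+K,2^i\}$,
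\[
Q2^{-i}\bigl(|c_{i,k}(n)|-1\bigr)\ge\tsig\sqrt{2\Bigl(\frac1{t_{i,k}}-\frac1n\Bigr)\beta_{i,j}},\qquad\beta_{i,j}\coloneqq\log\frac{16Ki^3j}{\dF}.
\]
\item[(A2)] The distance from $S_n$ to the interval $nI$ exceeds $\tsig\sqrt{2n\gamma_n}$.
\item[(A3)] $\sum_{(i,k)\in\cA_n}|c_{i,k}(n)|>B_n$.
\end{enumerate}
Rule (A1) is a GLR comparison with a scale-dependent threshold, in the spirit of \citet{ds}. Rules (A2) and (A3) treat an overflow of the memory as evidence of a change. The memory bound therefore holds on every sample path, and the test does not depend on $\dD$.

\begin{theorem}[RM-GLR test]\label{thm:rm}
For every $\eps\in(0,1)$ there are $K$, $r$ and $C$, depending only on $\eps$, such that the RM-GLR test is valid for every $T$ and
\begin{equation}\label{eq:rmmem}
b(T)\le\log_2\bigl(\sqrt T+RT/\sigma\bigr)+\eps\log_2(T/\dF)+C.
\end{equation}
Moreover, for $\Delta\ge\sigma/\sqrt T$, let
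\begin{equation}\label{eq:H}
H\coloneqq\frac{2(1+\eps)\sigma^2}{\Delta^2}\left(\sqrt{\log\frac{T\Delta^2\log^3T}{\sigma^2\dF}}+\sqrt{\log\frac1{\dD}}+C\right)^2+C.
\end{equation}
If $m>H$, then $\ell(\Delta)\le\lceil mH/(m-H)\rceil$.
\end{theorem}

The proof is in Appendix~\ref{app:rm}. The first term of \eqref{eq:rmmem} is essentially the cost of the running sum, which a learner that tracks empirical means pays in any case.

\begin{remark}[Comparison with unlimited memory]\label{rem:first}
Fix $p>0$ and $\eps\in(0,1/2)$. Let $m\le T/2$, $\dF,\dD\ge T^{-p}$ and $T^{-1/2+\eps}\le\Delta/\sigma\le1$, and put
\[
\ell^\star\coloneqq\frac{2\sigma^2}{\Delta^2}\left(\sqrt{\log\frac{T\Delta^2}{\sigma^2\dF}}+\sqrt{\log\frac1{\dD}}\right)^2.
\]
If $m/\ell^\star\to\infty$ as $T\to\infty$, Theorem~\ref{thm:rm} gives $\ell(\Delta)\le(1+\eps+o(1))\ell^\star$.

Conversely, every valid detector has $\ell\coloneqq\ell(\Delta)\ge(1-o(1))\ell^\star$, by the window argument of \citet{hv}; see also \citet[Theorem 7.2]{saha}. To see this, take Gaussian noise and assume $\ell\le\ell^\star$. Among $J=\lfloor(T-m-1)/\ell\rfloor$ disjoint windows of length $\ell$ in $[m+1,T-1]$, one satisfies $\Pr_\infty(\nu\le\tau<\nu+\ell)\le\dF/J$. Conditionally on $\tau\ge\nu$, the event $\{\tau<\nu+\ell\}$ is a randomized test based on $\ell$ observations. Its error probabilities are at most $\alpha=4\dF/(3J)$ and $\beta=4\dD/3$. The Neyman--Pearson lemma gives $\Delta\sqrt\ell/\sigma\ge z_\alpha+z_\beta$, where $z_u=\sqrt{2\log(1/u)}-\mathcal{O}(1)$ is the upper normal quantile. Since $\log J\ge(1-o(1))\log(T\Delta^2/\sigma^2)$, the claim follows.
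\end{remark}

\subsection{Fixed Latency Level}\label{sec:fp}

When $\dD$ is fixed, the detector can afford to overlook a small random set of post-change means. It then needs only a fingerprint of the pre-change mean. The idea of testing equality through random residues is classical \citep{kr}. Here the residues must tolerate noise, and all scales must share one counter.

Take $K=1$, so that the $Y_n$ are integers, and let $\|x\|$ be the distance from $x$ to the nearest integer. For $\eps\in(0,1)$, set
\begin{equation}
\delta\coloneqq\dD/22,\qquad P\coloneqq\lceil2/\delta\rceil,\qquad\kappa\coloneqq\lceil P^{6/\eps}\rceil,\qquad D\coloneqq\lceil12\sqrt\kappa/\delta\rceil.
\end{equation}
Let $N(w,t)$ be the least power of two that is at least $D\sqrt{5w\gamma_t}/\delta$. The \emph{fingerprint test} draws and stores a seed $A$, uniform on $[D]$, and maintains the counter
\begin{equation}
Z_0\coloneqq0,\qquad Z_n\coloneqq(Z_{n-1}+Y_n)\bmod N(n,n).
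\end{equation}

The test performs a \emph{comparison} $(w,t)$ for each block length $w\in\{\kappa,\kappa^2,\dots\}$ and each $t\in\{w,2w,\dots\}$. At the four times $u=t,\,t+w,\,t+2w,\,t+3w$, it rounds $AZ_u/N(w,t)$ to a nearest multiple $\phi_u$ of $1/P$. It accumulates
\begin{equation}
\Phi_{w,t}\coloneqq\phi_t-\phi_{t+w}-\phi_{t+2w}+\phi_{t+3w}\pmod1
\end{equation}
in a register with $P$ values. It stops at time $t+3w$ if $\|\Phi_{w,t}\|>2\delta$, and otherwise discards the register.

\begin{theorem}[Fingerprint test]\label{thm:fp}
For every $\eps\in(0,1)$ and $\dD$ there is a constant $C$, depending only on $\eps$ and $\dD$, such that the fingerprint test is valid for every $T$ and
\begin{equation}\label{eq:fpmem}
b(T)\le\tfrac12\log_2T+\eps\log_2(T/\dF)+C.
\end{equation}
Moreover, if $0<\Delta\le\sigma$ and $m\ge C\sigma^2\Delta^{-2}\log(T/\dF)$, then
\begin{equation}
\ell(\Delta)\le C\sigma^2\Delta^{-2}\log(T/\dF).
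\end{equation}
These statements hold even if $I$ is the whole real line.
\end{theorem}

The proof is in Appendix~\ref{app:fp}.

We now combine the bounds. Fix $\sigma$, $I$ and $p>0$. Let $m=\lfloor T/2\rfloor$, and let $\dF,\dD$ be given functions of $T$ that are at least $T^{-p}$ for large $T$. Call a sequence of valid detectors, one for each $T$, \emph{uniformly order-optimal} if there is a constant $C$ such that
\[
\ell(\Delta)\le C\sigma^2\Delta^{-2}\log T\qquad\text{for all }0<\Delta\le\sigma\text{ and all large }T.
\]
Let $b^\star$ be the infimum of $\limsup_{T\to\infty}b(T)/\log_2T$ over all such sequences.

\begin{corollary}\label{cor}
In this setting, $\frac12\le b^\star\le1$. Furthermore,
\[
b^\star=\begin{cases}\frac12,&\text{if $\dD$ is fixed, or if $R=0$},\\[2pt]
1,&\text{if $R>0$ and $\dD\le(\log T)^{-3}$ for all large $T$}.\end{cases}
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} with $\Lambda=C\log T$. If $\dD\le(\log T)^{-3}$, the condition for \eqref{eq:lb2} holds for large $T$.

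In Theorem~\ref{thm:rm}, $H=\mathcal{O}(\sigma^2\Delta^{-2}\log T)$ uniformly for $\sigma/\sqrt T\le\Delta\le\sigma$. If $H\le m/2$, then $\ell(\Delta)\le2H+1$. If $H>m/2$ or $\Delta<\sigma/\sqrt T$, the trivial bound $\ell(\Delta)\le T$ is of the required order. Hence the RM-GLR test is uniformly order-optimal. The same argument applies to the fingerprint test when $\dD$ is fixed. Letting $\eps\to0$ in \eqref{eq:rmmem} and \eqref{eq:fpmem} gives the upper bounds.
\end{proof}

\section{Conclusions}\label{sec:conc}

We showed that the latency of the GLR test can be attained, and its known bound improved, with little more memory than the running sum. For an unknown pre-change mean in a bounded interval and $\dD\le(\log T)^{-3}$, this memory is asymptotically the least possible. For a fixed $\dD$, the sharp constant for order-optimal latency is half as large.

In three cases we determine the constant only up to a factor of two:
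\begin{itemize}
\item $R>0$ and $\dD$ tends to zero too slowly for \eqref{eq:lb2} to apply;
\item $R>0$, $\dD$ is fixed, and the latency must be optimal to first order;
\item $R>0$, $\dD\le(\log T)^{-3}$, and the time index is charged to the memory.
\end{itemize}
Our constants also grow at least exponentially in $1/\eps$. The results are therefore statements about fundamental limits, and we have not evaluated the detectors numerically. The choice $r=2$ in the RM-GLR test avoids the exponential constant and still uses only $\mathcal{O}(K\log(T/\dF))$ bits besides the running sum. It is a natural starting point for a practical implementation.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take standard Gaussian noise, and put
\[
W\coloneqq2^{b(T)},\qquad\Delta_0\coloneqq\sqrt{4\Lambda/T}\le1,\qquad d_0\coloneqq\lfloor T/4\rfloor.
\]
Then $\ell(\Delta)\le d_0$ for $\Delta_0\le\Delta\le1$. Also $\Delta_0^2d_0\le\Lambda$ and $m+2d_0\le T$.

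We choose a finite set $\cG\subseteq I$ of pre-change means. For \eqref{eq:lb1}, it is a single point. For \eqref{eq:lb2}, it consists of the points $\min I+j\Delta_0$ with $j$ an integer and $0\le j\Delta_0\le\min\{R,1\}$, so that $|\cG|\ge\min\{R,1\}/\Delta_0$.

A \emph{node} is a pair $v=(t,s)$ with $t\in[m,m+d_0-1]$ and $s\in\cM_t$. Call $v$ \emph{quiet for} $\mu$ if the detector, started in state $s$ at time $t$ and fed observations of mean $\mu$, stops by time $T$ with probability at most $1/2$. Call $v$ \emph{owned by} $\mu\in\cG$ if it is quiet for $\mu$ and for no other point of $\cG$. There are at most $Wd_0$ nodes, and each has at most one owner. We can therefore fix $\mu\in\cG$ that owns
\begin{equation}\label{eq:owned}
N\le Wd_0/|\cG|
\end{equation}
nodes. From now on, $\Pr_\infty$ and $\E_\infty$ refer to this pre-change mean. Call a node \emph{shared} if it is quiet for $\mu$ and for some other point of $\cG$.

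\begin{lemma}\label{lem:shared}
For every $t\in[m,m+d_0-1]$,
\[
\Pr_\infty\bigl(\tau>t,\ (t,M_t)\text{ is shared}\bigr)\le20\,\dD\sqrt\Lambda\log T.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{N}$ consist of the means $\mu\pm\Delta$, where $\Delta$ ranges over those numbers $\Delta_0(1+\frac1{2\sqrt\Lambda})^k$, $k=0,1,\dots$, that are at most $1$. We have $\log(1+x)\ge2x/3$ for $0\le x\le1/2$, and $\log(1/\Delta_0)\le\frac12\log T$. Hence
\[
|\mathcal{N}|\le2+3\sqrt\Lambda\log T\le5\sqrt\Lambda\log T.
\]

Consider $\mu_1\in\mathcal{N}$ with gap $\Delta$, and let $d=\ell(\Delta)$. Say that $(t,s)$ \emph{misses} $\mu_1$ if the detector, started from $(t,s)$, survives the next $d$ observations of mean $\mu_1$ with probability at least $1/4$. The change-point $\nu=t+1$ lies in $[m+1,T-d]$, so \eqref{eq:latency} gives
\begin{equation}\label{eq:miss}
\Pr_\infty\bigl(\tau>t,\ (t,M_t)\text{ misses }\mu_1\bigr)\le4\dD.
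\end{equation}

Now let $(t,s)$ be quiet for some $\mu'\in\cG\setminus\{\mu\}$. Since $\Delta_0\le|\mu'-\mu|\le1$, some $\mu_1\in\mathcal{N}$, with gap $\Delta$, satisfies $|\mu'-\mu_1|\le\Delta/(2\sqrt\Lambda)$. Put $d=\ell(\Delta)\le\Lambda/\Delta^2$. By Pinsker's inequality, the total variation distance between $d$ observations of mean $\mu'$ and $d$ observations of mean $\mu_1$ is at most $\frac12\sqrt d\,|\mu'-\mu_1|\le\frac14$. From $(t,s)$, the detector survives the former with probability at least $1/2$. Thus $(t,s)$ misses $\mu_1$. Summing \eqref{eq:miss} over $\mathcal{N}$ proves the lemma.
\end{proof}

Let $\Sigma$ be the sum over $t$ of the probabilities in Lemma~\ref{lem:shared}. The next lemma shows that detecting the gap $\Delta_0$ requires many owned nodes or many visits to shared nodes.

\begin{lemma}\label{lem:count}
With $a\coloneqq5\Delta_0$, we have $1\le a(144N)^{1/3}+a(24\Sigma)^{1/2}$.
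\end{lemma}

\begin{proof}
Define a Markov chain $V_m,\dots,V_{m+d_0}$ as follows. It equals an absorbing symbol $\dagger$ from the first $t\ge m$ at which either $\tau\le t$ or $(t,M_t)$ is a node that is not quiet for $\mu$. Before that time, $V_t=(t,M_t)$. Let $\mathcal{E}\coloneqq\{V_{m+d_0}=\dagger\}$.

Under $\Pr_\infty$, absorption is followed by a false alarm, or has been preceded by one, with conditional probability at least $1/2$. Thus $\Pr_\infty(\mathcal{E})\le2\dF\le1/2$. If the mean changes to $\mu+\Delta_0$ at time $m+1$, then $\Pr_{m+1}(\mathcal{E})\ge\Pr_{m+1}(\tau\le m+d_0)\ge3/4$.

Let $g(v)$ be the probability of $\mathcal{E}$ when the chain starts at $v$ and all later observations have mean $\mu+\Delta_0$. Write $g_t\coloneqq g(V_t)$, so that $0\le g_t\le1$. The law of $V_m$ is the same under $\Pr_\infty$ and $\Pr_{m+1}$. Therefore
\begin{equation}\label{eq:ends}
\E_\infty g_m\ge\tfrac34,\qquad\E_\infty g_{m+d_0}\le\tfrac12.
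\end{equation}

All sums below are over the nodes $v=(t,s)$ with $\pi(v)\coloneqq\Pr_\infty(V_t=v)>0$. Each of these is either owned by $\mu$ or shared. Under $\Pr_\infty$ and given $V_t=v$, write
\[
g_{t+1}=g(v)+e(v)+\xi_v,
\]
where $e(v)$ is a constant and $\xi_v$ has mean zero. Set $e(\dagger)\coloneqq0$, and define
\[
s_1(v)\coloneqq\E_\infty|\xi_v|,\qquad s_2(v)\coloneqq\E_\infty\xi_v^2,\qquad G\coloneqq\sum_v\pi(v)|e(v)|.
\]
By \eqref{eq:ends}, $G\ge1/4$, and so $1+2G\le6G$.

We first bound the fluctuations of $g_t$ in two ways. Since $\E_\infty[g_{t+1}^2\mid V_t=v]\ge g(v)^2-2|e(v)|+s_2(v)$, summing over $t$ gives
\begin{equation}\label{eq:s2}
\sum_v\pi(v)s_2(v)\le1+2G\le6G.
\end{equation}
Next, let $(V'_t,g'_t)$ be an independent copy of the chain. Jensen's inequality gives
\[
\E_\infty\bigl[|g_{t+1}-g'_{t+1}|\bigm|V_t,V'_t\bigr]\ge|g_t-g'_t|-|e(V_t)|-|e(V'_t)|.
\]
On the event $V_t=V'_t=v$, which has probability $\pi(v)^2$, the right side is nonpositive and the left side is $\E_\infty|\xi_v-\xi_v'|\ge s_1(v)$. Summing over $t$ gives
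\begin{equation}\label{eq:s1}
\sum_v\pi(v)^2s_1(v)\le1+2G\le6G.
\end{equation}

We now bound the drift $e(v)$. Let $L$ be the likelihood ratio of mean $\mu+\Delta_0$ against mean $\mu$ for the observation $X_{t+1}$. With $x=\Delta_0^2\le1$,
\[
\E_\infty(L-1)^4=e^{6x}-4e^{3x}+6e^x-3\le337x^2\le a^4,
\]
because this power series starts at $x^2$ and has nonnegative coefficients. By the definition of $g$, we have $g(v)=\E_\infty[Lg_{t+1}\mid V_t=v]$, and so $e(v)=-\E_\infty[(L-1)\xi_v]$. The inequalities of H\"older and Cauchy--Schwarz yield
\begin{equation}\label{eq:drift}
|e(v)|\le a\bigl(\E_\infty|\xi_v|^{3/2}\bigr)^{2/3}\le a\,s_1(v)^{1/3}s_2(v)^{1/3}\le a\,s_2(v)^{1/2}.
\end{equation}
Consequently,
\begin{align*}
G&\overset{(a)}{\le}a\sum_{v\text{ owned}}\bigl(\pi(v)^2s_1(v)\bigr)^{1/3}\bigl(\pi(v)s_2(v)\bigr)^{1/3}+a\sum_{v\text{ shared}}\pi(v)s_2(v)^{1/2}\\
&\overset{(b)}{\le}a(6G)^{2/3}N^{1/3}+a(6G\Sigma)^{1/2},
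\end{align*}
where $(a)$ uses \eqref{eq:drift}, and $(b)$ uses H\"older's inequality with \eqref{eq:s2} and \eqref{eq:s1}. Dividing by $G$ and using $G\ge1/4$ proves the lemma.
\end{proof}

If $\cG$ is a single point, then $\Sigma=0$. Under the hypothesis of \eqref{eq:lb2}, Lemma~\ref{lem:shared} gives
\[
24a^2\Sigma\le12000\,\Delta_0^2d_0\,\dD\sqrt\Lambda\log T\le12000\,\dD\Lambda^{3/2}\log T<\tfrac14.
\]
In both cases Lemma~\ref{lem:count} implies $a(144N)^{1/3}\ge1/2$, that is, $N\ge1/(144000\,\Delta_0^3)$. By \eqref{eq:owned},
\[
W\ge\frac{|\cG|}{144000\,\Lambda\Delta_0}.
\]
The two choices of $\cG$ give $W\ge\sqrt T/(288000\,\Lambda^{3/2})$ and $W\ge\min\{R,1\}\,T/(576000\,\Lambda^2)$. Since $576000<2^{20}$, the theorem follows.\qed

\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

Fix $n$, and abbreviate $c_{i,k}(n)$ to $c_{i,k}$. The scales in $\cA_n$ satisfy $1\le i\le\log_2n\le\gamma_n$, and each contributes at most $K$ indices. Thus $|\cA_n|\le K\gamma_n$. Let $\zeta$ be the vector with coordinates
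\[
\zeta_{i,k}\coloneqq2^i(\hmu_{t_{i,k}}-\hmu_n),\qquad(i,k)\in\cA_n.
\]

We first bound the Euclidean norm $|\zeta|$. As a linear form in $Y_1,\dots,Y_n$, the difference $\hmu_t-\hmu_n$ has coefficient vector $a_t=t^{-1}\mathbf{1}_{[t]}-n^{-1}\mathbf{1}_{[n]}$, and
\begin{equation}\label{eq:gram}
\langle a_t,a_{t'}\rangle=\min\Bigl\{\frac1t-\frac1n,\ \frac1{t'}-\frac1n\Bigr\}.
\end{equation}
For $(i,k)\in\cA_n$ we have $0\le1/t_{i,k}-1/n\le k4^{-i}-1/n<K4^{-i}$. The Gram matrix of the vectors $2^ia_{t_{i,k}}$ therefore has nonnegative entries bounded by $K2^{-|i-i'|}$. Its row sums, and hence its operator norm, are at most $3K^2$. Since $\zeta$ has mean zero under $\Pr_\infty$,
\[
\E_\infty e^{\langle u,\zeta\rangle}\le e^{3\tsig^2K^2|u|^2/2}\le e^{2K^2|u|^2}\qquad\text{for all }u.
\]
As in \citet{hkz}, we average over a centered Gaussian vector $u$, here with independent coordinates of variance $1/(8K^2)$. This gives $\E_\infty\exp\bigl(|\zeta|^2/(16K^2)\bigr)\le2^{|\cA_n|/2}$. By Markov's inequality,
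\begin{equation}\label{eq:energy}
\Pr_\infty\bigl(|\zeta|^2>16K^3\gamma_n\bigr)\le2^{K\gamma_n/2}e^{-K\gamma_n}\le e^{-\gamma_n}.
\end{equation}

The rest of the argument is deterministic. Call scale $i$ \emph{critical} if $2^i\hmu_n/Q$ is within distance $2^{-r-1}$ of $\mathbb{Z}+\frac12$. If $i$ is critical and $1\le j\le r-1$, then $2^{i+j}\hmu_n/Q$ is within $2^{j-r-1}\le\frac14$ of an integer, so $i+j$ is not critical. Critical scales are thus at least $r$ apart, and at most $1+\gamma_n/r$ of them occur in $\cA_n$.

Put $x=|\zeta_{i,k}|/Q$. The offset $c_{i,k}$ is the difference of the roundings of two numbers at distance $x$, one of which is $2^i\hmu_n/Q$. If $x\le2^{-r-1}$, then $|c_{i,k}|\le1$, and $c_{i,k}=0$ unless $i$ is critical. If $x>2^{-r-1}$, then $|c_{i,k}|\le x+1\le8\cdot4^rx^2$. Hence
\[
\sum_{(i,k)\in\cA_n}|c_{i,k}|\le K\Bigl(1+\frac{\gamma_n}r\Bigr)+\frac{8\cdot4^r|\zeta|^2}{Q^2}.
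\]
Outside the event in \eqref{eq:energy}, the last term is at most $\frac{128}{144}K\gamma_n4^{-r}\le K\gamma_n/r$. The sum is then at most $B_n$.\qed

\section{Proof of Theorem \ref{thm:rm}}\label{app:rm}

Put $\theta\coloneqq4/(K-1)$. Choose first $K\ge6$ and then $r\ge2$ so large that
\begin{equation}\label{eq:params}
\frac{\tsig^2(1+\theta)}{(1-\theta)^2}\le1+\eps,\qquad\frac{3K(2\log r+4)}r\le\frac\eps2.
\end{equation}
We use repeatedly that, by the definition of $q_i$,
\begin{equation}\label{eq:round}
\Bigl|\,Q2^{-i}|c_{i,k}(n)|-|\hmu_{t_{i,k}}-\hmu_n|\,\Bigr|\le Q2^{-i}.
\end{equation}

\paragraph{The recursion.}
We check that the test can be run from its stated state. If $(i,k)\in\cA_n$, then either $t_{i,k}=n$, in which case the offset is zero, or $(i,k)\in\cA_{n-1}$. An index $(i,k)$ used by (A1) at time $n=t_{i,j}$ also belongs to $\cA_{n-1}$. Indeed, $2^i\le t_{i,k}\le n-1<4^i/j$, which gives
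\[
\frac{4^i}{n-1}\le k\le j+K<\frac{4^i}{n-1}+K.
\]
For $(i,k)\in\cA_{n-1}$, the update is $c_{i,k}(n)=c_{i,k}(n-1)+q_i(\hmu_{n-1})-q_i(\hmu_n)$. This requires only $n$, $M_{n-1}$ and $Y_n$.

\paragraph{Memory.}
Suppose that the test has not stopped by time $n$. By (A2), $S_n$ takes at most
\[
K\bigl(nR+2\tsig\sqrt{2n\gamma_n}\bigr)+1\le5K\sqrt{\gamma_n}\,(nR+\sqrt n)
\]
values. By (A3), the offsets form an integer vector of $\ell_1$ norm at most $B_n$. The number of such vectors is at most
\[
r^{B_n}\Bigl(\sum_{z\in\mathbb{Z}}r^{-|z|}\Bigr)^{|\cA_n|}\le r^{B_n}e^{4K\gamma_n/r}=r^K\exp\Bigl(\frac{K(2\log r+4)}r\gamma_n\Bigr)\le r^K\Bigl(\frac{3n}{\dF}\Bigr)^{\eps/2},
\]
where the last step uses \eqref{eq:params}. Since $\sqrt{\gamma_n}=\mathcal{O}_\eps\bigl((n/\dF)^{\eps/2}\bigr)$, multiplying the two counts proves \eqref{eq:rmmem}.

\paragraph{False alarms.}
By \eqref{eq:gram}, $\hmu_t-\hmu_n$ is sub-Gaussian with parameter $\tsig^2(1/t-1/n)$. By \eqref{eq:round}, a given triple $(i,j,k)$ therefore triggers (A1) with $\Pr_\infty$-probability at most $2e^{-\beta_{i,j}}$. At time $n$, rule (A2) has probability at most $2e^{-\gamma_n}$. Rule (A3) has probability at most $e^{-\gamma_n}$, by Lemma~\ref{lem:sparse}. Using $\sum_{j\le2^i}1/j\le2i$, we obtain
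\[
\Pr_\infty(\tau<\infty)\le\sum_{i\ge1}\sum_{j=1}^{2^i}\frac{\dF}{8i^3j}+3\sum_{n\ge1}\frac{\dF}{27n^3}\le\frac{\pi^2}6\Bigl(\frac14+\frac19\Bigr)\dF\le\dF.
\]

\paragraph{Latency.}
Enlarge $C$ so that
\begin{equation}\label{eq:C}
C\ge K+\sqrt{\log(49K^2)}+\frac{2Q}{1-\theta}.
\end{equation}
Let $d=\lceil mH/(m-H)\rceil$. We may assume $d<T$. Fix $\nu\in[m+1,T-d]$, and put
\[
t_0\coloneqq\nu-1,\qquad n_0\coloneqq t_0+d,\qquad v\coloneqq\frac1{t_0}-\frac1{n_0},\qquad h\coloneqq t_0^2v=\frac{t_0d}{t_0+d}.
\]
Then $d\ge h\ge md/(m+d)\ge H\ge\max\{K,\Delta^{-2}\}$.

Let $i$ be the largest integer with $4^iv\le K-1$. Since $v<1$, we have $i\ge1$, and by maximality $4^{-i}<\theta v$. Also $4^i\le K/v=Kt_0^2/h\le t_0^2$, so $2^i\le t_0$. Define
\[
k\coloneqq\lceil4^i/t_0\rceil\le2^i,\qquad j\coloneqq\lceil4^i/n_0\rceil,\qquad t\coloneqq t_{i,k}\le t_0,\qquad n\coloneqq t_{i,j}\le n_0.
\]
Since $|k-j-4^iv|<1$ and $1<4^iv\le K-1$, we have $j<k\le j+K$. Thus (A1) examines the triple $(i,j,k)$ at time $n<\nu+d$, unless the test has stopped earlier.

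From $1/t\le k4^{-i}<1/t_0+\theta v$ and $1/n_0\le1/n\le j4^{-i}<1/n_0+\theta v$, we get
\[
\frac1t-\frac1n\le(1+\theta)v,\qquad\frac1{t_0}-\frac1n\ge(1-\theta)v>0.
\]
In particular, $t\le t_0<n$. The expectation of $\hmu_n-\hmu_t$ under $\Pr_\nu$ has absolute value
\[
\Delta t_0\Bigl(\frac1{t_0}-\frac1n\Bigr)\ge(1-\theta)\Delta\sqrt{hv}.
\]
Hence, with probability at least $1-\dD$,
\[
|\hmu_n-\hmu_t|\ge(1-\theta)\Delta\sqrt{hv}-\tsig\sqrt{2(1+\theta)v\log(1/\dD)}.
\]
By \eqref{eq:round} and $2^{-i}\le\sqrt v$, rule (A1) is triggered on this event provided that
\begin{equation}\label{eq:suff}
(1-\theta)\Delta\sqrt h\ge\tsig\sqrt{2(1+\theta)}\Bigl(\sqrt{\beta_{i,j}}+\sqrt{\log(1/\dD)}\Bigr)+2Q.
\end{equation}
Finally, $i\le\log_2T$ and $j\le1+K/(vn_0)=1+Kt_0/d\le KT/d\le KT\Delta^2$. Therefore
\[
\beta_{i,j}\le\log\frac{T\Delta^2\log^3T}{\dF}+\log(49K^2).
\]
Inequality \eqref{eq:suff} now follows from $h\ge H$, \eqref{eq:params} and \eqref{eq:C}. Thus $\Pr_\nu(\tau\ge\nu+d)\le\dD$.\qed

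\section{Proof of Theorem \ref{thm:fp}}\label{app:fp}

\paragraph{Memory.}
The state at time $n$ consists of $A$, $Z_n$ and the registers of the comparisons with $t\le n<t+3w$. There are at most three such comparisons for each of at most $\log n/\log\kappa$ block lengths. The number of states is therefore at most
\[
D\cdot N(n,n)\cdot P^{3\log n/\log\kappa}\le\frac{2D^2}\delta\sqrt{5n\gamma_n}\;n^{\eps/2},
\]
which proves \eqref{eq:fpmem}.

\paragraph{False alarms.}
Fix a comparison $(w,t)$, write $N=N(w,t)$, and let
\[
U\coloneqq(S_{t+3w}-S_{t+2w})-(S_{t+w}-S_t).
\]
Since $w\le t$, the power of two $N$ divides $N(n,n)$ for all $n\ge t$. Hence $Z_u-Z_t\equiv S_u-S_t\pmod N$ for all $u\ge t$. Each of the four roundings has error at most $1/(2P)\le\delta/4$, so
\begin{equation}\label{eq:phase}
\bigl\|\Phi_{w,t}-AU/N\bigr\|\le\delta.
\end{equation}

The variable $U-\E U$ is sub-Gaussian with parameter $5w/2$, and $\E_\infty U=0$ for every real $\mu_0$. Thus $|U|\le\sqrt{5w\gamma_t}$ with $\Pr_\infty$-probability at least $1-2e^{-\gamma_t}$. In that case $|AU/N|\le\delta$, and by \eqref{eq:phase} the comparison raises no alarm. At most $t$ comparisons start at time $t$, so
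\[
\Pr_\infty(\tau<\infty)\le\sum_{t\ge1}2te^{-\gamma_t}\le\frac{2\dF}{27}\sum_{t\ge1}\frac1{t^2}\le\dF.
\]

\paragraph{Latency.}
Fix $0<\Delta\le1$ and $\nu\in[m+1,T]$. Let $w$ be the smallest block length with $w\Delta^2\ge80\gamma_\nu/\delta^2$. Then
\begin{equation}\label{eq:w}
80\gamma_\nu/\delta^2\le w\Delta^2\le80\kappa\gamma_\nu/\delta^2.
\end{equation}
The upper bound follows from minimality if $w>\kappa$, and from $\Delta\le1$ if $w=\kappa$. Since $\gamma_\nu\le6\log(T/\dF)$, any $C\ge960\kappa/\delta^2$ gives
\begin{equation}\label{eq:2w}
2w\le C\Delta^{-2}\log(T/\dF)\le m.
\end{equation}

Let $t$ be the multiple of $w$ with $t+w<\nu\le t+2w$. By \eqref{eq:2w}, $t\ge w$, so $(w,t)$ is a comparison. It ends at time $t+3w<\nu+2w$. Moreover $t\le\nu\le3t$, which implies $\gamma_\nu/2\le\gamma_t\le\gamma_\nu$. The first block in $U$ precedes the change and the last block follows it, so $|\E_\nu U|=w\Delta$. We have
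\[
\frac{2N}D\overset{(a)}{\le}\frac{4\sqrt{5w\gamma_t}}\delta\overset{(b)}{\le}w\Delta\overset{(c)}{\le}\frac D2\sqrt{5w\gamma_t}\overset{(d)}{\le}\frac{\delta N}2.
\]
Steps $(a)$ and $(d)$ use the definition of $N$. Step $(b)$ uses the lower bound in \eqref{eq:w}. Step $(c)$ uses the upper bound in \eqref{eq:w}, together with $\gamma_\nu\le2\gamma_t$ and $D^2\ge128\kappa/\delta^2$.

Since $N/D\ge\sqrt{5w}/\delta$, Chebyshev's inequality gives $|U-\E_\nu U|\le N/D$ with probability at least $1-\delta^2/2$. On this event, $x\coloneqq|U|/N$ satisfies $1/D\le x\le\delta$.

Condition on such a value of $U$, which is independent of the seed $A$. At most $Dx+2\le3Dx$ integers lie within $3\delta$ of the interval $(0,Dx]$. Each of them is within $3\delta$ of $Ax$ for at most $6\delta/x+1\le7\delta/x$ values of $A$. Hence $\|Ax\|\le3\delta$ has conditional probability at most $21\delta$. If instead $\|Ax\|>3\delta$, then \eqref{eq:phase} shows that the comparison raises an alarm. Therefore
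\[
\Pr_\nu(\tau\ge\nu+2w)\le21\delta+\delta^2/2\le\dD.
\]
Together with \eqref{eq:2w}, this proves the latency bound.\qed

\end{document}
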